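# EXPONENTIAL-TIME COMPLETENESS IN THE APPROXIMATION OF RANK-ONE CONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For all $n,m\ge 2$ with $n+m\ge 6$, a polynomial $f:\mathbb R^{n\times m}\to\mathbb R$ with integer coefficients is constructed for which the following problem is complete for exponential time: given a matrix $F$ with $N$ binary digits, compute the rank-1 convex envelope $f^{rc}(F)$ up to an error $2^{-N}$. The polynomial agrees with $f^{rc}$ outside a ball, and for $n=m=3$ it can be chosen frame indifferent. A grid scheme solves the problem in $2^{O(N)}$ steps. Every deterministic algorithm needs more than $2^{c\sqrt N}$ steps in the worst case, for infinitely many $N$. This lower bound uses no unproved hypothesis.

**Mathematics Subject Classification.** 49J45, 65K10, 68Q17, 74G65.

**Keywords and phrases.** Rank-1 convex envelope, laminate, microstructure, computational complexity.

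## 1. Introduction

Variational models of crystalline microstructure [1] lead to the problem

$$(M)\qquad \text{Minimize}\quad \int_\Omega f(\nabla u)\,dx\quad\text{subject to boundary conditions},$$

with a non-convex density $f$, often a polynomial in $F^TF$. The macroscopic energy is given by the quasiconvex envelope of $f$. In computations it is usually replaced by an upper bound, the rank-1 convex envelope $f^{rc}$, which is the limit of the iterated laminations $f^{(k)}$ of Kohn and Strang [15].

Grid algorithms for $f^{rc}$ are due to Dolzmann [5], Dolzmann and Walkington [6], Bartels [2], and Oberman and Ruan [22]. The scheme of [2] has error $O(d)$ at a cost of order $d^{-(nm+n+m+1)}$, provided that $f=f^{rc}$ outside a ball and that $f^{(L)}=f^{rc}$ for some $L$. Each additional digit therefore multiplies the work by a fixed factor.

For polynomial data one may hope for a much faster method, for instance a symbolic one or one with spectral accuracy. There are exact descriptions of the rank-1 convex hulls of finite sets of diagonal matrices [19] and of triangular $2\times2$ matrices [20]. There are also semidefinite methods for polyconvex envelopes of polynomials [7].

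We show that no such fast method exists for $f^{rc}$ in general. For one fixed frame-indifferent polynomial on $\mathbb R^{3\times3}$, evaluating $f^{rc}$ is as hard as any problem solvable in exponential time. In terms of the work $W$, an error $W^{-c}$ can be guaranteed, while for some $C$ no algorithm guarantees an error $W^{-C\log W}$. Algebraic convergence is thus optimal up to a logarithm in the exponent.

We know of no earlier complexity lower bound for the rank-1 convex envelope of a fixed density. The NP-hardness of biquadratic optimization [17] concerns the Legendre–Hadamard condition in growing dimension. The hardness theorems for maximization, integration and differential equations in [14, 12] place the difficulty in non-analytic data, and they give lower bounds only under complexity hypotheses. Here the dimension and the polynomial are fixed, and only $F$ and the accuracy vary.

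The main new ingredient is a separately convex obstacle problem in four variables whose solution is the value of a stochastic game on the integers. A laminate can follow exponentially many moves of this game while losing almost no mass, and an explicit separately convex function shows that no laminate does better than optimal play. The other ingredients are adapted from known techniques:

- the sum-check protocol [18], in the layered form of [9];
- the packing of several counters into one, as in [8] (see also the countdown games of [11]);
- staircase laminates of Tartar's type [24];
- Šverák's extension of rank-1 convex functions from a subspace [23].

Section 2 states the results and Section 3 collects some elementary facts. The lower bound is proved in Section 4 and the upper bounds in Section 5.

## 2. The approximation problem and main results

The envelope $f^{rc}$ is the largest function below $f$ that is convex on all lines with a rank-1 direction. We set $f^{(0)}:=f$ and

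$$f^{(k+1)}(F):=\inf\{\theta f^{(k)}(F_1)+(1-\theta)f^{(k)}(F_2):\ \theta\in[0,1],\ F=\theta F_1+(1-\theta)F_2,\ \operatorname{rank}(F_1-F_2)\le1\}.$$

A polynomial $f$ is called *admissible* if it has rational coefficients, is bounded below, and equals $f^{rc}$ outside some ball. For fixed admissible $f$ we consider the following problem.

> $(P_f)$ Given $N\ge1$ and $F\in2^{-N}\mathbb Z^{n\times m}$ with $|F|_\infty\le2$, compute a rational number within $2^{-N}$ of $f^{rc}(F)$.

The size of an instance is $N$. Algorithms are deterministic multitape Turing machines. EXPTIME is the class of languages decidable in time $2^{l^{O(1)}}$ on words of length $l$.

**Theorem A.** *Let $n,m\ge2$ and $n+m\ge6$. There exist a coercive admissible polynomial $f:\mathbb R^{n\times m}\to[0,\infty)$ with integer coefficients and a constant $c>0$ with the following properties.*

(i) *Every language in EXPTIME can be decided in polynomial time with one call to an arbitrary solver of $(P_f)$.*

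(ii) *For every algorithm that solves $(P_f)$ there are infinitely many $N$ for which it takes more than $2^{c\sqrt N}$ steps on some instance of size $N$.*

*If $n=m=3$, then $f$ can be chosen as a polynomial in $F^TF$.*

The next statement shows that the class in (i) is the right one.

**Proposition B.** *Let $f$ be admissible, with $n,m$ arbitrary. Then $(P_f)$ can be solved in $2^{O(N)}$ steps. The corresponding problems for the polyconvex envelope $f^{pc}$, and for $f^{(L)}$ with fixed $L$, can be solved in $N^{O(1)}$ steps.*

For admissible polynomials, the hypothesis $f^{(L)}=f^{rc}$ of [2] therefore makes $(P_f)$ solvable in polynomial time. Without that hypothesis the problem can be complete for exponential time.

The polynomial in Theorem A has very large degree, and we make no claim about any particular material model. The dimensions $2\times2$, $2\times3$ and $3\times2$ remain open, as does the gap between $\sqrt N$ and $N$ in the exponents (but see Remark 4.1).

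## 3. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the maximum norm, and $t_+:=\max\{t,0\}$. The construction depends on a large integer $B$. Statements involving $B$ are meant for all sufficiently large $B$, and $C$ denotes constants independent of $B$.

We use the following consequence of the Tarski–Seidenberg theorem and the polynomial growth of semialgebraic functions of one variable [3, Chap. 2].

> (S) Let a compact set and a positive continuous function on it depend semialgebraically on a real parameter $B$. Then the function is at least $B^{-C}$ on the set, for some $C$ and all large $B$.

A function on a ball in $\mathbb R^4$ is *separately convex* if it is convex in each coordinate. A *separate laminate* is a probability measure obtained from a Dirac mass by finitely many splittings. Each splitting replaces an atom by two atoms with the same total mass and barycenter, lying on a line parallel to a coordinate axis.

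**Lemma 3.1.** *If $n,m\ge2$ and $n+m\ge6$, there are linearly independent integer matrices $A_1,\dots,A_4$ of rank one such that every rank-1 matrix in their span is a multiple of some $A_i$. For $n=m=3$ they can be chosen symmetric.*

*Proof.* By transposition and padding with zeros, it suffices to treat the sizes $4\times2$ and $3\times3$. In the first case take $A_i=e_i\otimes(1,i)$. Two nonzero rows of a matrix in the span are never parallel.

In the second case take $A_i=e_i\otimes e_i$ for $i\le3$, and let $A_4$ have all entries equal to $1$. The off-diagonal entries of a rank-1 matrix $F$ in the span have a common value $s$. If $s=0$, then $F$ has only one nonzero entry. If $s\neq0$, the relation $F_{ii}F_{jk}=F_{ik}F_{ji}$ for $\{i,j,k\}=\{1,2,3\}$ gives $F=sA_4$. ∎

**Lemma 3.2.** *If the leading homogeneous part of a polynomial $f$ is a positive multiple of $|F|^{2E}$ with $E\ge2$, then $f=f^{rc}$ outside a ball.*

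*Proof.* Taylor's formula gives, for some $c>0$,

$$f(G)-f(F)-\nabla f(F):(G-F)\ \ge\ \big[c(|F|+|G|)^{2E-2}-C(1+|F|+|G|)^{2E-3}\big]|G-F|^2 .$$

If $|F|$ is large, the right-hand side is nonnegative for all $G$. Then $f$ has an affine minorant that touches it at $F$. ∎

## 4. Proof of Theorem A

Fix a language $\mathcal L\subseteq\{0,1\}^*$ that is decidable in time $2^{O(l)}$. We encode it successively in a game, in a separately convex problem, and in a polynomial density.

### 4.1. A game on the integers

A *verifier* is a Turing machine with two additional instructions. One tosses a fair coin. The other receives a bit from a player who knows the entire past, including all coin tosses. The first lemma is a version of the protocols in [18, 9]. We give the proof because the space bound has to include all stored messages.

**Lemma 4.1.** *There is a verifier which, on a word $w$ of length $l$, always halts within $2^{O(l)}$ steps and uses $O(l^2)$ tape cells. If $w\in\mathcal L$, some strategy makes it accept surely. If $w\notin\mathcal L$, it accepts with probability at most $1/2$ under every strategy.*

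*Proof.* Take a one-tape machine that decides $\mathcal L$ in time $2^{O(l)}$, returns its head to cell $0$, erases that cell and stays there. For a suitable $s=O(l)$ with $s\ge8$, run it for $2^s$ steps on a cyclic tape of $2^s$ cells, indexed by $\{0,1\}^s$.

Record the head and its state in the cell contents, which then belong to a finite set $\Sigma$. The content of a cell is determined by the contents of three adjacent cells at the previous time. The word $w$ is in $\mathcal L$ exactly if cell $0$ holds a certain symbol at time $2^s$.

The verifier finds a prime between $4^s$ and $2\cdot4^s$ by trial division and works in the corresponding field $\mathbb F$. Random field elements are drawn uniformly from $\{0,\dots,4^s-1\}$.

Identify $\Sigma$ with the unit vectors of $\mathbb F^\Sigma$, and extend the local rule to a trilinear map $\Theta$. Let $a_k:\mathbb F^s\to\mathbb F^\Sigma$ be the multi-affine interpolant of the configuration at time $k$. Let $J(z,u)$, with $u=(u^1,u^2,u^3)\in\mathbb F^{3s}$, be the multi-affine interpolant of the indicator that $u^1,u^2,u^3$ are the cells $z-1,z,z+1$. Then

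$$a_k(z)=\sum_{u\in\{0,1\}^{3s}}J(z,u)\,\Theta\big(a_{k-1}(u^1),a_{k-1}(u^2),a_{k-1}(u^3)\big),\tag{4.1}$$

since both sides are multi-affine in $z$ and agree on $\{0,1\}^s$. The summand has degree at most $2$ in each component of $u$.

The verifier stores a claim $a_k(z)=v$. It starts with $k=2^s$, $z=0$ and the accepting symbol, and it lowers $k$ by one as follows.

(a) For $i=1,\dots,3s$, the player names an $\mathbb F^\Sigma$-valued polynomial $q$ of degree at most $2$. It is supposed to be the sum in (4.1) with $u_1,\dots,u_{i-1}$ fixed at the values already drawn, $u_i$ free, and the other components summed. The verifier rejects unless $q(0)+q(1)=v$. It then draws $u_i$ and sets $v:=q(u_i)$.

(b) Let $\phi$ be the curve of degree at most $2$ with $\phi(j)=u^j$ for $j=1,2,3$. The player names a polynomial $q$ of degree at most $2s$, supposed to be $a_{k-1}\circ\phi$. The verifier rejects unless $v=J(z,u)\Theta(q(1),q(2),q(3))$. It then draws $\zeta$ and stores the claim $a_{k-1}(\phi(\zeta))=q(\zeta)$.

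The claim for $k=0$ is checked directly. Both $J$ and $a_0$ can be evaluated by summing their interpolation formulas. Only $O(s)$ field elements are stored at any time, which gives the space and time bounds.

If $w\in\mathcal L$, the player names the true polynomials and is accepted. If a claim is false and the next test is passed, the polynomial named differs from the true one. The next claim is then true with probability at most the degree bound divided by $4^s$. Hence a false initial claim is accepted with probability at most $2^s(6s+2s)4^{-s}\le1/2$. ∎

A *line game* is a finite list of rules $(I_j,d_j,d_j')$, where $I_j=[a_j,b_j]$ and $a_j,b_j,d_j,d_j'\in\mathbb Z[B]$. We require that the intervals be nonempty, pairwise disjoint and not contain $0$.

A position is an integer $y$. If $y\in I_j$, the next position is $y+d_j$ or $y+d_j'$. Each rule is of one of two kinds.

- Under a *choice rule* the player selects the increment. The case $d_j=d_j'$ is allowed.
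- Under a *chance rule* we have $d_j<0<d_j'$, and the increment is drawn at random with mean zero.

Play stops outside the intervals, and the player wins if it stops at $0$. Let $v(y)$ be the supremum of the winning probabilities from $y$. Then $0\le v\le1$ and $v(0)=1$. For integers $y\in I_j$,

$$\begin{aligned}v(y)&=\max\{v(y+d_j),v(y+d_j')\}&&\text{(choice)},\\ v(y)&=\frac{d_j'\,v(y+d_j)-d_j\,v(y+d_j')}{d_j'-d_j}&&\text{(chance)}.\end{aligned}\tag{4.2}$$

**Lemma 4.2.** *There are a line game and an integer $C_0$ with the following property. For every sufficiently long word $w$, of length $l$, and for $B=2^{C_0l^2}$, one can compute in polynomial time a position $y_w\in\bigcup_jI_j$ such that:*

(a) *if $w\in\mathcal L$, the player can win surely from $y_w$ within $B^2$ moves;*

(b) *if $w\notin\mathcal L$, then $v(y_w)\le1-1/(4B)$.*

*Proof.* Convert the verifier into a program with a fixed number $r$ of counters in the usual way [21]. A tape consists of two stacks, and a stack is stored as a number. Pushing and popping are multiplication and division by a constant, carried out with an auxiliary counter.

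The instructions are increments, decrements of positive counters, zero tests, binary choices, fair coins, acceptance and rejection. The initial counter values are computed from $w$ in polynomial time. If $C_0$ is large, every run has at most $B/2$ steps and all counters stay below $B/2$.

Represent the program label $\sigma$ and the counters $c_1,\dots,c_r$ by

$$y=\sigma B^r+\sum_{i=1}^rc_iB^{i-1}.$$

Ordinary labels are distinct positive multiples of $3$. The labels $\sigma\pm1$ and $\sigma+B-1$ are reserved for auxiliary jumps. Having a given label is an interval condition on $y$.

Jumps, increments, decrements and choices are choice rules. A coin is the chance rule with increments $\pm B^r$, followed by a jump. A rejecting label has no rule.

Acceptance starts a *clearing routine* with stages $i=r,\dots,1$, each with its own label $\sigma$. At stage $i$ the counters $c_{i+1},\dots,c_r$ are already zero. Thus $c_i=0$ and $c_i>0$ are interval conditions, namely that $y-\sigma B^r$ lies in $[0,B^{i-1}-1]$ or in $[B^{i-1},B^i-1]$. The routine counts $c_i$ down to zero and passes to the next stage. It ends by jumping to $y=0$.

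At a zero test the player *announces* the outcome by choosing between two labels. From either label $\sigma$, a chance rule with increments $-B^r$ and $(B-1)B^r$ is applied.

- With probability $1-1/B$ the new label is $\sigma-1$, and the program continues as announced.
- With probability $1/B$ it is $\sigma+B-1$, and an *audit* begins.

An audit is a copy of the clearing routine that checks the announcement on reaching the stage of the tested counter. It jumps to a rejecting label if the announcement was false.

If $w\in\mathcal L$, the player follows the strategy of Lemma 4.1 and announces truthfully. This wins surely within $O(B)$ moves.

Let $w\notin\mathcal L$ and fix any strategy. Consider the play that results if no audit occurs. Up to its first false announcement it is a run of the counter program. With probability at least $1/2$ over the fair coins, it therefore reaches a false announcement or a rejection within $B/2$ program steps.

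Given such coins, the actual play has no audit before that point with probability at least $(1-1/B)^{B/2}\ge1/2$. It is then lost with probability at least $1/B$. This proves (b). ∎

### 4.2. A separately convex problem in four variables

Write $\xi=(x_1,x_2,y,t)\in\mathbb R^4$ and $\xi_y:=(y,y,y,0)$. The coordinate $t$ acts as a clock. At $t=0$ the old position $y$ is frozen and the new one is written into $x_1,x_2$. At $t=1$ the pair $x_1=x_2$ is frozen and is copied into $y$.

**Proposition 4.1.** *For every line game there are an integer $\kappa\geq 2$ and polynomials $P_B,c_B$ in $\xi$, with coefficients in $\mathbb Q(B)$ and with $P_B$ a sum of squares, such that the following holds with $M:=B^{\kappa+1}$.*

(a) *There is a separately convex function $g_B$ on $\{|\xi|\le B^\kappa\}$ whose values and Lipschitz constant are bounded by $B^C$. On this ball it satisfies*

$$g_B\le c_B\ \text{ where }P_B=0,\qquad g_B(\xi_y)=My^2-v(y)\ \text{ for integers }y.$$

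(b) *Every integer $y\in\bigcup_jI_j$ satisfies $|\xi_y|\le B^{\kappa-1}$. If the player can win surely from $y$ within $B^2$ moves, there is a separate laminate $\nu$ with barycenter $\xi_y$, supported in $\{P_B=0,\ |\xi|\le B^{\kappa-1}\}$, such that*

$$\int c_B\,d\nu\le My^2-1+B^{-3}.$$

*Proof.* Choose an integer $\alpha\geq 0$ such that $|a_j|,|b_j|,|d_j|,|d_j'|\le B^\alpha$ for all $j$. Set

$$R:=B^{\alpha+6},\qquad\kappa:=\alpha+8,\qquad\pi_j(y):=(y-a_j)(b_j-y).$$

Then $\pi_j\le B^{2\alpha}$, and $\pi_j(y)\ge0$ exactly if $y\in I_j$.

Let $K$ be the union of the following algebraic sets. In (K1), $j$ runs over the choice rules. In (K2) and (K3), $j$ runs over all rules and $d\in\{d_j,d_j'\}$.

$$\begin{aligned}
&\text{(K1)}&&t=0,\quad(x_1^2-R^2)^2=\pi_j(y);\\
&\text{(K2)}&&t=0,\quad x_1=y+d,\quad(x_2^2-R^2)^2=\pi_j(y);\\
&\text{(K3)}&&x_1=x_2=y+d,\quad(t+R)^2=\pi_j(y);\\
&\text{(K4)}&&t=1,\quad x_1=x_2,\quad y^2=R^2;\\
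&\text{(K5)}&&x_1=x_2=y,\quad t=R.
\end{aligned}$$

On (K1)–(K3) we have $y\in I_j$, and on (K3) we have $t<0$. Also $0\notin K$. For each of the listed sets form the sum of the squares of its equations, and let $P_B^0$ be the product of these sums. Define

$$P_B(\xi):=|\xi|^2P_B^0(\xi),\qquad c_B(\xi):=M(1-t)y^2-\frac{P_B^0(\xi)}{P_B^0(0)}.$$

The zero set of $P_B$ is $K\cup\{0\}$. On $K$ we have $c_B=M(1-t)y^2$, and $c_B(0)=-1$.

*Proof of (a).* For an integer $k$ in the interval $I_j$ of a chance rule, put

$$s_k:=\frac{v(k+d_j')-v(k+d_j)}{d_j'-d_j}.$$

Put $s_k:=0$ for all other integers $k$, so that $|s_k|\le1$ throughout. Fix a smooth function $0\le\chi\le1$ supported in $(-1/4,1/4)$ with $\chi(0)=1$. Define

$$V(y):=\sum_kv(k)\chi(y-k),\qquad s(y):=\sum_ks_k\chi(y-k),\qquad H(x,y):=V(y)+s(y)(x-y).$$

The endpoints of $I_j$ and the increments are integers. Hence (4.2) gives

$$H(y+d,y)\ge V(y+d)\ge0\qquad\text{for all real }y\in I_j\text{ and }d\in\{d_j,d_j'\}.\tag{4.3}$$

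Set $g_B:=MG-\psi$, where

$$\begin{aligned}G(\xi)&:=|t|(x_1-x_2)^2+(1-t)y^2+2(t-1)_+(y-x_1)^2,\\ \psi(\xi)&:=(1-t)H(x_1,y)+tV(x_1).\end{aligned}$$

In each of the variables $t$ and $x_2$, the function $G$ is convex and $\psi$ is affine. In the other two variables we have, for $|\xi|\le B^\kappa$,

$$\partial_{x_1}^2G\ge2|t|,\quad|\partial_{x_1}^2\psi|\le C|t|,\qquad\partial_y^2G=2|1-t|,\quad|\partial_y^2\psi|\le CB^\kappa|1-t|.$$

So $g_B$ is separately convex on this ball. The bounds by $B^C$ and the formula for $g_B(\xi_y)$ follow directly from the definition. In particular $g_B(0)=-1=c_B(0)$.

On $K$ we have $G=(1-t)y^2$, so it remains to check that $\psi\ge0$ there.

- On (K1) we have $s(y)=0$, and hence $\psi=V(y)$.
- On (K2) and (K3) we have $t\le0$, and $\psi=H+|t|\,(H-V(x_1))\ge0$ by (4.3).
- On (K4) and (K5) we have $\psi=V(x_1)$.

*Proof of (b).* The bound on $|\xi_y|$ is immediate. To *move a coordinate against* a point will mean the following. We split the atom between the desired value of that coordinate and the given point, which lies on the opposite side.

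Consider an atom at $\xi_y$ with $y\in I_j$. One move of the winning strategy is carried out by five splittings.

1. For a choice rule, move $x_1$ to the chosen value $y+d$ against a point of (K1). For a chance rule, split $x_1=y$ into $y+d_j$ and $y+d_j'$, and treat both atoms as follows.
2. Move $x_2$ to $x_1$ against a point of (K2).
3. Move $t$ from $0$ to $1$ against a point of (K3).
4. Move $y$ to $x_1$ against a point of (K4).
5. Move $t$ from $1$ to $0$ against the point of (K5).

The required points exist because $\pi_j(y)\ge0$. In steps 1, 2 and 4 they exist on both sides. The atoms outside $K$ are now at $\xi_{y+d}$, and we repeat the procedure with them.

Each displacement is at most $B^\alpha$, and each point of $K$ used is at distance at least $R/2$. A splitting therefore sends at most the fraction $2B^{-6}$ of the mass to $K$. After at most $B^2$ moves we obtain a separate laminate $\nu$ on $K\cup\{0\}$ with

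$$\nu(\{0\})\ge1-10B^{-4}.$$

Its support lies in $\{|\xi|\le3R\}$.

The function $(1-t)y^2$ is affine along every splitting, because $y$ is split only at $t=1$. Its integral is thus unchanged, and $\int c_B\,d\nu=My^2-\nu(\{0\})$. ∎

### 4.3. A single polynomial density

We now turn $B$ into a matrix coordinate. Complete the matrices of Lemma 3.1 to a basis $A_1,\dots,A_{nm}$ of integer matrices, with $A_5$ symmetric if $n=m=3$. Write the coordinates in this basis as

$$(X,\tau,Z)\in\mathbb R^4\times\mathbb R\times\mathbb R^{nm-5}.$$

We treat two cases together.

- In the *plain case*, let $F_0:=0$, $D(F):=S(F):=F$, and $\omega:=\lambda:=0$.
- In the *frame-indifferent case*, where $n=m=3$, let $F_0:=I$, $D(F):=F^TF-I$, $S(F):=\sqrt{F^TF}-I$, $\omega(F):=\operatorname{tr}\sqrt{F^TF}$, and $\lambda(F):=\operatorname{tr}F$.

Put $\Delta:=S(F)-(F-F_0)$. In the second case, a polar decomposition $F=OU$ gives $\omega-\lambda=\frac12|(I-O)U^{1/2}|^2$ and $\Delta=(I-O)U$. In both cases, therefore, $\omega\ge\lambda$, with equality only if $\Delta=0$, and

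$$\omega-\lambda\ge|\Delta|^2/4\qquad\text{near }F_0.\tag{4.4}$$

Finally, define

$$\iota_B(\xi):=F_0+B^{-\kappa}\sum_{i=1}^4\xi_iA_i+B^{-1}A_5 .$$

**Proposition 4.2.** *Let $\kappa,P_B,c_B,g_B$ be as in Proposition 4.1. There are an admissible polynomial $f$, an integer $\beta$, and a polynomial $\rho_B$ in $1/B$ with rational coefficients, positive for large $B$, with the following properties.*

*The leading part of $f$ is a positive multiple of a power of $|F|^2$. In the frame-indifferent case $f$ is a polynomial in $F^TF$. For $|\xi|\le B^{\kappa-1}$ and $F=\iota_B(\xi)$, the number*

$$\Phi_B(\xi):=\rho_B^{-1}\big(f^{rc}(F)-\lambda(F)-B^{-2\beta}\big)$$

*satisfies*

$$\Phi_B(\xi)\ge g_B(\xi)-B^{-2}\qquad\text{and}\qquad\Phi_B(\xi)\le\int c_B\,d\nu+B^{-2}.$$

*The second inequality holds for every separate laminate $\nu$ with barycenter $\xi$ and support in $\{P_B=0,\ |\xi|\le B^{\kappa-1}\}$.*

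*Proof.* Put $\tau_0:=1/B$ and $\delta:=B^{-3}$. In this proof the constants $C$ are also independent of $\beta$, which is chosen large after them. Constants that depend on $\beta$ are written $C_\beta$.

Let $\mathcal B$ be a closed ball of radius $\varrho$ about $F_0$, and let $\mathcal B'$ be the concentric ball of radius $\varrho/2$. Choose $\varrho$ so small that, on $\mathcal B$, inequality (4.4) holds, $|\Delta|\le1/2$, and the coordinates of both $F-F_0$ and $S(F)$ satisfy $|X|,|\tau|,|Z|\le1/2$.

*Step 1. Extension of $g_B$.* Mollify $X\mapsto g_B(B^\kappa X)$ on a sufficiently small scale $B^{-C}$. This gives a smooth separately convex function $\bar g$ on $\{|X|\le3/4\}$ that differs from the original by at most $\delta$. Its first and second derivatives are bounded by $B^C$. In the coordinates of $F-F_0$, set

$$\tilde g(F):=\bar g(X)+\delta|X|^2+M'\big((\tau-\tau_0)^2+|Z|^2\big).$$

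Let $A$ be a rank-1 matrix with $|A|=1$. If $A=\pm A_i/|A_i|$, the second derivative of the first two terms in direction $A$ is at least $2\delta/|A_i|^2$. It therefore stays positive when $A$ is within a suitable distance $B^{-C}$ of one of these matrices.

For all other $A$, Lemma 3.1 and (S) show that the $(\tau,Z)$-part of $A$ has length at least $B^{-C}$. Taking $M'$ to be a large power of $B$ thus makes $\tilde g$ rank-1 convex on $\mathcal B$. Moreover,

$$|\tilde g|+|\nabla\tilde g|\le B^C\ \text{ on }\mathcal B,\qquad|\tilde g(\iota_B(\xi))-g_B(\xi)|\le2\delta\ \text{ if }\iota_B(\xi)\in\mathcal B.\tag{4.5}$$

*Step 2. A model density.* Let $\mu(\tau)$ be the square of a nonzero polynomial, chosen so that

$$Q(X,\tau):=\mu(\tau)P_{1/\tau}(\tau^{-\kappa}X),\qquad\gamma(X,\tau):=\mu(\tau)c_{1/\tau}(\tau^{-\kappa}X)$$

are polynomials, all with rational coefficients. Then $Q\ge0$ and $B^{-C}\le\mu(\tau_0)\le C$. With $(X,\tau,Z)$ now denoting the coordinates of $S(F)$, define

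$$\hat f(F):=\omega(F)+\tau^{2\beta}+|Z|^2+Q(X,\tau)+\tau^{3\beta}\gamma(X,\tau),\qquad\rho_B:=\mu(\tau_0)\tau_0^{3\beta}.$$

The function $\hat f$ does not depend on $B$. Let $\tau'$ be the fifth coordinate of $F-F_0$, and introduce the affine function

$$\lambda_B(F):=\lambda(F)+\tau_0^{2\beta}+2\beta\tau_0^{2\beta-1}(\tau'-\tau_0).$$

We claim that, if $\beta$ is large,

$$\hat f-\lambda_B\ge\rho_B(\tilde g-5\delta)\qquad\text{on }\mathcal B'.\tag{4.6}$$

Put $\theta:=\max\{|\tau|,\tau_0\}\le1/2$. We have

$$\tau^{2\beta}-\tau_0^{2\beta}-2\beta\tau_0^{2\beta-1}(\tau-\tau_0)\ge\tfrac14\theta^{2\beta-2}(\tau-\tau_0)^2.$$

Indeed, for $\tau\ge0$ the left-hand side equals $(\tau-\tau_0)^2\sum_{i=0}^{2\beta-2}(i+1)\tau_0^i\tau^{2\beta-2-i}$, and for $\tau<0$ it is at least $\theta^{2\beta}$.

Since $|\tau-\tau'|\le C|\Delta|$, (4.4) and Young's inequality give

$$\omega-\lambda+2\beta\tau_0^{2\beta-1}(\tau-\tau')\ge\tfrac18|\Delta|^2-C_\beta\tau_0^{4\beta-2}\ge\tfrac18|\Delta|^2-\delta\rho_B .$$

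Together these estimates yield

$$\hat f-\lambda_B\ge\tfrac18\theta^{2\beta-2}p+\tau^{3\beta}\gamma(X,\tau)-\delta\rho_B,\tag{4.7}$$

where

$$p:=|\Delta|^2+(\tau-\tau_0)^2+|Z|^2+Q(X,\tau).$$

Regard $p$ as a function on the compact set $\{|\Delta|,|X|,|\tau|,|Z|\le1/2\}$. Its zeros are the points $(0,B^{-\kappa}\xi',\tau_0,0)$ of this set with $P_B(\xi')=0$. Let $\eta$ be a negative integer power of $B$, independent of $\beta$, so small that

$$\eta\le B^{-2}\delta\mu(\tau_0)\qquad\text{and}\qquad B\eta\sup_{\mathcal B}|\nabla\tilde g|\le\delta .$$

Suppose first that $(\Delta,X,\tau,Z)$ is within $\eta$ of such a zero. Then $|F-\iota_B(\xi')|\le C\eta$, and

$$\tau^{3\beta}\gamma(X,\tau)\ge\rho_Bc_B(\xi')-C_\beta\tau_0^{3\beta}B\eta\ge\rho_B\big(c_B(\xi')-\delta\big).$$

By (4.5), we also have $\tilde g(F)\le g_B(\xi')+3\delta\le c_B(\xi')+3\delta$. So (4.7) implies (4.6) in this case.

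Otherwise, (S) gives $p\ge B^{-C}$. We check that

$$|\tau^{3\beta}\gamma|\le C\theta^{3\beta}\le\tfrac1{16}\theta^{2\beta-2}p .$$

If $\theta\le2\tau_0$, this follows from $p\ge B^{-C}$ once $\beta$ is large. If $\theta>2\tau_0$, it follows from $p\ge\theta^2/4$ and $\theta^\beta\le2^{-\beta}$.

The first two terms on the right of (4.7) therefore sum to at least $B^{-2\beta-C}$. Since $\rho_B\le CB^{-3\beta}$, this exceeds $\rho_B\sup_{\mathcal B}|\tilde g|$ for large $\beta$. The claim (4.6) is proved.

*Step 3. The polynomial.* In both cases $\hat f$ is a continuous function of $D=D(F)$ with polynomial growth. It is analytic near $D=0$, with rational Taylor coefficients, and $\hat f\ge\omega$ near $D=0$.

Choose a large integer $E$, and let $T$ be the Taylor polynomial of $\hat f$ at $D=0$ of degree $2E-1$. For a sufficiently large integer $\Gamma$,

$$T(D)+\Gamma|D|^{2E}\ge\max\{\hat f,\omega\}+|D|^{2E}\qquad\text{for all }F .$$

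Near $D=0$ this is Taylor's theorem. Away from $D=0$ it follows from the growth bound.

Let $f:=T(D)+\Gamma|D|^{2E}$, and in the frame-indifferent case add the term $(\operatorname{tr}D)^{2E+2}$. The leading part of $f$ is then a positive multiple of a power of $|F|^2$, so $f$ is admissible by Lemma 3.2. Taking $E$ large after $\beta$, we obtain

$$f\ge\hat f\ \text{ everywhere},\qquad f\le\hat f+\delta\rho_B\ \text{ on }\iota_B(\{|\xi|\le B^{\kappa-1}\}),\tag{4.8}$$

because the latter set lies within $C/B$ of $F_0$.

Furthermore, $f-\lambda\ge\omega-\lambda+|D|^{2E}$. The right-hand side vanishes only at $F_0$ and grows faster than quadratically. The coefficients of $\lambda_B-\lambda$ tend to zero as $B\to\infty$. Hence there is $c_1>0$, independent of $B$, with

$$f-\lambda_B\ge c_1|F-F_0|^2\qquad\text{outside }\mathcal B'.\tag{4.9}$$

*Step 4. The two inequalities.* Put $h(F):=\Lambda(|F-F_0|^2-\varrho^2/2)$, where $\Lambda$ is a large power of $B$ independent of $\beta$. Define

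$$\hat g:=\max\{\tilde g-5\delta,\,h\}\ \text{ on }\mathcal B,\qquad\hat g:=h\ \text{ outside }\mathcal B .$$

By (4.5), $\hat g=h$ near $\partial\mathcal B$ and $\hat g=\tilde g-5\delta$ on $\mathcal B'$. Thus $\hat g$ is rank-1 convex on $\mathbb R^{n\times m}$. Outside $\mathcal B'$ it satisfies $\hat g\le B^C|F-F_0|^2$.

Now (4.6), (4.8) and (4.9) show that $\lambda_B+\rho_B\hat g\le f$ everywhere. Hence $\lambda_B+\rho_B\hat g\le f^{rc}$. At $F=\iota_B(\xi)$ we have $\lambda_B=\lambda+B^{-2\beta}$, and (4.5) gives $\Phi_B(\xi)\ge g_B(\xi)-7\delta$.

For the upper bound, note that $f^{rc}\circ\iota_B$ is separately convex, so it satisfies Jensen's inequality for $\nu$. At a point $\iota_B(\xi')$ with $\xi'\in\operatorname{supp}\nu$ we have $\Delta=0$ and $\omega=\lambda$; in the frame-indifferent case this holds because the matrix is symmetric and positive definite. At such a point,

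$$\hat f=\lambda+B^{-2\beta}+\rho_Bc_B(\xi').$$

Integrating, and using $f^{rc}\le f$ and (4.8), we obtain $\Phi_B(\xi)\le\int c_B\,d\nu+\delta$. ∎

*Proof of Theorem A.* By padding, there is an EXPTIME-complete language decidable in time $2^{O(l)}$. By the time hierarchy theorem [10], there is a language decidable in time $2^{O(l)}$ but not in time $O(2^l)$. Let $\mathcal L$ be their disjoint union, with the first letter of a word indicating which is meant.

Apply Lemma 4.2 and Propositions 4.1 and 4.2 to $\mathcal L$. For a sufficiently long word $w$ of length $l$, put $B=2^{C_0l^2}$ and $y=y_w$. We obtain

$$\Phi_B(\xi_y)-My^2+1\ \begin{cases}\le2B^{-2}&\text{if }w\in\mathcal L,\\[2pt] \ge\dfrac1{4B}-B^{-2}&\text{if }w\notin\mathcal L.\end{cases}$$

The matrix $F=\iota_B(\xi_y)$ has dyadic entries with $O(l^2)$ digits and satisfies $|F|_\infty\le2$. It is computable in polynomial time, as are $\rho_B$, $\lambda(F)$, $B^{-2\beta}$ and $My^2$.

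Since $\rho_B$ is bounded below by a fixed power of $1/B$, one instance of $(P_f)$ of size $N=C_1l^2$ decides whether $w\in\mathcal L$, for a suitable integer $C_1$. The finitely many short words are handled by a table. This proves (i).

Suppose that an algorithm solved $(P_f)$ within $2^{c\sqrt N}$ steps for all large $N$, where $c:=1/(2\sqrt{C_1})$. Then $\mathcal L$ would be decidable in time $O(2^{l/2})$, contrary to its choice. This proves (ii).

Finally, multiply $f$ by a positive integer and add an integer constant, so that it has integer coefficients and is nonnegative. The envelope changes in the same way, so the argument is unaffected. ∎

**Remark 4.1.** The square root in (ii) comes only from the space bound in Lemma 4.1. A nondeterministic machine working in linear space, equipped with a step counter, can be used in Lemma 4.2 directly with $B=2^{O(l)}$. Suppose, as is expected but not proved, that some language accepted by such a machine cannot be decided in time $O(2^{c'l})$ for some $c'>0$. Then the same construction gives an admissible polynomial with the lower bound $2^{cN}$, which matches Proposition B up to the constant in the exponent.

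## 5. Proof of Proposition B

The first assertion needs only a crude error estimate for a grid scheme of the type used in [6, 22]. We obtain one by regularizing the discrete solution, in the manner of Krylov [16].

Choose an integer $r$ such that $\{|F|<r\}$ contains $\{|F|_\infty\le2\}$ and such that $f=f^{rc}$ on $\{|F|\ge r\}$. Let $\varepsilon$ be a small negative power of $2$, and put $d:=\varepsilon^{10}$. Let $\mathcal R$ be the set of matrices $a\otimes b\neq0$ with integer vectors $a,b$ satisfying $|a|_\infty,|b|_\infty\le\varepsilon^{-3}$.

Consider the functions $u\le f$ on $d\mathbb Z^{n\times m}$ that equal $f$ at the nodes with $|G|\ge r$ and satisfy

$$2u(G)\le u(G+dA)+u(G-dA)\qquad\text{for all }A\in\mathcal R\tag{5.1}$$

at the nodes with $|G|<r$. This class contains $f^{rc}$ and is closed under taking maxima. Its largest element $u$ maximizes $\sum_{|G|<r}u(G)$. It is therefore the solution of a rational linear program of size $\varepsilon^{-O(1)}$, and can be computed in time $\varepsilon^{-O(1)}$ by [13].

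We have $f^{rc}\le u\le f$. Hence (5.1) also holds at the nodes with $|G|\ge r$, where $u=f^{rc}$.

Extend $u$ to be constant on the grid cells, and mollify on the scale $\varepsilon$. The resulting function $u_\varepsilon$ satisfies (5.1) at every point. Since $f$ and $f^{rc}$ are locally Lipschitz continuous, we have on $\{|F|\le r+3\}$

$$f^{rc}-C\varepsilon\le u_\varepsilon\le f+C\varepsilon,\qquad|\nabla^ju_\varepsilon|\le C\varepsilon^{-j}\quad(j=2,3).$$

For $A\in\mathcal R$ we have $|A|\le C\varepsilon^{-6}$. So (5.1) and Taylor's formula give, on $\{|F|\le r+2\}$,

$$\nabla^2u_\varepsilon[A,A]\ge-C\varepsilon^{-3}d|A|^3\ge-C\varepsilon|A|^2 .$$

Every rank-1 matrix of unit norm is within $C\varepsilon^3$ of some $A/|A|$ with $A\in\mathcal R$. The last estimate therefore holds, with a larger $C$, in all rank-1 directions.

For suitable constants, $w:=u_\varepsilon+C\varepsilon|F|^2-C'\varepsilon$ is then rank-1 convex and at most $f$ on $\{|F|\le r+2\}$. In particular $w\le f^{rc}$ where $r\le|F|\le r+2$. The function that equals $\max\{w,f^{rc}\}$ on $\{|F|\le r+2\}$ and $f^{rc}$ elsewhere is thus a rank-1 convex minorant of $f$. It follows that $w\le f^{rc}$.

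For $|F|_\infty\le2$ we conclude that

$$f^{rc}(F)-C\varepsilon\le\min\{u(G):G\in d\mathbb Z^{n\times m},\ |G-F|\le2\varepsilon\}\le u_\varepsilon(F)\le f^{rc}(F)+C\varepsilon .$$

Choosing $\varepsilon$ to be a fixed small multiple of $2^{-N}$ solves $(P_f)$ in $2^{O(N)}$ steps.

For the second assertion, recall that $f^{pc}(F)$ is an infimum over convex combinations of a fixed number of matrices, subject to polynomial constraints [4]. The function $f^{(L)}$ is defined by $L$ nested infima of the same kind.

By quantifier elimination, each of the conditions $f^{pc}(F)\le z$ and $f^{(L)}(F)\le z$ is equivalent to a fixed Boolean combination of polynomial inequalities in $(F,z)$ with integer coefficients. Both functions are bounded on $\{|F|_\infty\le2\}$. So $N+O(1)$ bisection steps, each of cost polynomial in $N$, give the required accuracy. ∎
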